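# The Aggregation Rank of Multi-cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Linderoth and Zhu showed that a multi-cover inequality for a totally-ordered multiple knapsack set need not be an aggregation cut. We determine how many rounds of aggregation cuts it can take to derive one. With $n$ variables, the worst case is $\Theta(n)$ rounds for simple multi-cover inequalities and $\Theta(n^2)$ rounds for general ones. For coefficients bounded by $\Delta\ge n$ it is $\Theta(n\min\{n,\log(2\Delta/n)\})$. All lower bounds are attained by facet-defining inequalities of sets with only two knapsack constraints. To our knowledge, this gives the first superlinear lower bound on the aggregation rank of a polytope in the unit cube. A quadratic bound was known only for the weaker Chvátal-Gomory closure.

## 1 Introduction

A *totally-ordered multiple knapsack set (TOMKS)* and its linear relaxation are sets
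$$K=\{x\in\{0,1\}^n\mid Ax\le b\},\qquad P=\{x\in[0,1]^n\mid Ax\le b\},$$
where $A,b$ are nonnegative and integral and the columns satisfy $A_{\cdot1}\ge\dots\ge A_{\cdot n}$. Del Pia, Linderoth and Zhu [6] introduced these sets together with the *multi-cover inequalities (MCIs)*, which are built from covers that may violate different rows. Each admissible family of covers gives many MCIs. One of them, the *simple MCI (S-MCI)*, is obtained by always choosing the least allowed coefficient.

The classical way to use several rows at once is to aggregate them into one knapsack constraint. For a closed convex set $Q\subseteq[0,1]^n$, the *aggregation closure* [2], or knapsack closure [8], is
$$\mathcal A(Q):=\bigcap_{a^Tx\le a_0\text{ valid for }Q}\operatorname{conv}\{x\in\{0,1\}^n\mid a^Tx\le a_0\}.$$
For $Q=P$, LP duality shows that nonnegative combinations of the rows suffice, which is the definition used in [6]. The *aggregation rank* of an inequality valid for $K$ is the least $j$ such that it is valid for the $j$-th iterate $\mathcal A^j(P)$. One round yields all Chvátal-Gomory (CG) cuts and all facets of all aggregated knapsack polytopes. In particular, if $A$ has one row, then one round yields $\operatorname{conv}(K)$.

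An example in [6] shows that an MCI can have aggregation rank at least two. This leaves open whether a few more rounds always suffice. We ask how large the rank can be, and prove the following.

- The largest aggregation rank of an S-MCI is $\Theta(n)$ (Theorem 4).
- For $\Delta\ge n$, the largest aggregation rank of an MCI with coefficients at most $\Delta$ is $\Theta(n\min\{n,\log(2\Delta/n)\})$ (Theorem 5). Without a bound on the coefficients it is $\Theta(n^2)$.

The lower bounds hold for facet-defining MCIs and two rows. Thus a second knapsack constraint, even one that orders the items in the same way as the first, raises the worst-case number of rounds from one to $\Theta(n^2)$.

We are not aware of an earlier superlinear lower bound for $\mathcal A$ in the unit cube, for any number of constraints. Bodur et al. [2] bound the rank of packing problems from below by the logarithm of the integrality gap. They also note that a result of Pokutta and Schulz [12] gives polytopes of rank $\Omega(n/\log n)$. Pokutta [11] studied operators that derive each cut from a single valid inequality, and constructed polytopes whose rank exceeds $n$. For the CG closure, Rothvoß and Sanità [13] proved a lower bound of $\Omega(n^2)$. Del Pia [5] recently matched it, improving the $O(n^2\log n)$ bound of Eisenbrand and Schulz [7]. Our result shows that replacing CG rounding by exact knapsack hulls saves only a constant factor in the worst-case number of rounds.

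From [13] we take the plan of following a point along the diagonal of the cube towards a hyperplane with random coefficients. The analysis in [13] relies on the fact that a CG cut is parallel to the inequality it comes from and lowers its right-hand side by less than one. An aggregation cut has neither property. We instead treat the inequality and the cut together, and use Fourier analysis to find a binary point that satisfies the former and violates the latter whenever the cut is too deep.

Section 2 develops this tool, and Section 3 derives a general rank bound from it. Section 4 constructs the MCIs of large rank, and Section 5 proves the matching upper bounds.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. The incidence vector of $S$ is $\chi^S$, and $x_S$ is the restriction of $x$ to $S$. The $j$-th CG closure of $Q$ is $Q^{(j)}$. The operator $\mathcal A$ is monotone and keeps all binary points, and $\mathcal A^j(Q)\subseteq Q^{(j)}$. The letter $m$ denotes an auxiliary dimension. Except in the example and the upper bounds, $m$ and $n$ are assumed to exceed a sufficiently large absolute constant.

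## 2 Spread Vectors

In this section we describe a class of vectors whose subset sums can be controlled very precisely. Fix $\kappa:=10^{-3}$ and $\delta:=10^{-5}$.

**Definition 1 (Spread vector).** Let $D$ be a positive integer with $D\le\exp(10^{-6}m)$. A vector $c\in[D]^m$ is *$D$-spread* if $\|c\|_1$ is even and
$$\sum_{i=1}^m\sin^2(\pi\theta c_i)\ge\kappa m\qquad\text{for all }\theta\in\Big[\frac1{16D},\frac12\Big].$$

Taking $\theta=1/(16D)$ and using $\sin^2x\le|x|$ gives
$$\|c\|_1\ge\kappa mD.\tag{1}$$
We work with the centered cube and its central slice,
$$Y:=\{-\tfrac12,\tfrac12\}^m,\qquad Y_0:=\{y\in Y\mid c^Ty=0\}.$$
Since $\|c\|_1$ is even, $c^Ty$ is an integer for all $y\in Y$. For $B\subseteq[m]$, call $\bar y\in\{\pm\frac12\}^B$ *balanced* if $|c_B^T\bar y|\le D/2$. A balanced vector is obtained by choosing each sign opposite to the current partial sum. Its negative is also balanced.

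The first lemma says that $c^Ty$ can be prescribed exactly while two arbitrary linear forms stay within a constant multiple of their largest coefficient.

**Lemma 1.** *Let $c$ be $D$-spread, let $B\subseteq[m]$ with $|B|\le\delta m$, and put $G:=[m]\setminus B$. Let $\bar y\in\{\pm\frac12\}^B$ satisfy $|c_B^T\bar y|\le2D$, and let $\tau$ be an integer with $|\tau|\le2D$. Let $\eta>0$, and let $r,r'\in\mathbb R^m$ satisfy $|r_i|,|r'_i|\le\delta\eta$ for $i\in G$. Then there is $y\in Y$ with*
$$y_B=\bar y,\qquad c^Ty=\tau,\qquad|r_G^Ty_G|\le\eta,\qquad|(r'_G)^Ty_G|\le\eta.$$

*Proof.* By scaling, assume $\eta=1$. We use the integral formula familiar from number partitioning [3], with a sign-changing weight of the kind used by Ingham [9] and by Cohn and Elkies [4].

The function $f(s):=\max\{0,1-s^2\}^3$ is twice continuously differentiable. On $[-1,1]$,
$$f''(s)+6f(s)=(1-s^2)(18s^2+6s^4)\ge0.$$
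Hence the convolution $\psi:=f*f$ is nonnegative, is supported on $[-2,2]$, and satisfies $\psi(0)>0$ and $\psi''+6\psi\ge0$. For $s\in\mathbb R^2$ define
$$W(s):=\psi''(s_1)\psi(s_2)+\psi(s_1)\psi''(s_2)+13\,\psi(s_1)\psi(s_2).$$
Then $W$ is continuous and supported on $[-2,2]^2$, and $W(s)\ge\psi(s_1)\psi(s_2)$. In particular $W\ge0$ and $W(0)>0$. Its Fourier transform is
$$g(z):=\int W(s)e^{2\pi\mathrm i s^Tz}\,ds=(13-4\pi^2\|z\|_2^2)\,\hat f(z_1)^2\hat f(z_2)^2.$$
As $f$ is even, $\hat f$ is real. Therefore $g(z)>0$ implies $\|z\|_2<1$.

Set $y_B:=\bar y$ and choose $y_G$ uniformly from $\{\pm\frac12\}^G$. Put $u_i:=(r_i,r'_i)$. It suffices to prove that
$$E:=\mathbb E\Big[g\Big(\sum_{i\in G}y_iu_i\Big)\mathbf 1\{c^Ty=\tau\}\Big]>0.$$
Let $\sigma:=\tau-c_B^T\bar y$, so $|\sigma|\le4D$. Since $c_G^Ty_G-\sigma$ is always an integer, Fourier inversion and independence give
$$E=\int_{-1/2}^{1/2}\int W(s)\cos(2\pi\theta\sigma)\prod_{i\in G}\cos\big(\pi(\theta c_i+s^Tu_i)\big)\,ds\,d\theta.$$
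On the support of $W$ we have $|s^Tu_i|\le4\delta$ for $i\in G$.

First let $|\theta|\ge1/(16D)$. Since $\sin^2$ is 1-Lipschitz,
$$\sum_{i\in G}\sin^2\big(\pi(\theta c_i+s^Tu_i)\big)\ge(\kappa-\delta-4\pi\delta)m\ge\kappa m/2.$$
By $|\cos x|\le\exp(-\frac12\sin^2x)$, this range contributes at most $e^{-\kappa m/4}\int W$ in absolute value.

Next let $|\theta|\le1/(16D)$. All cosines now have arguments in $[-\pi/2,\pi/2]$, so the integrand is nonnegative. Consider the box $|\theta|\le1/(mD)$, $\|s\|_\infty\le1/m$, of volume $8/(m^3D)$. On it, for large $m$, we have $W(s)\ge W(0)/2$ and $\cos(2\pi\theta\sigma)\ge1/2$, and the product is at least $\cos^m(2\pi/m)\ge1/2$. Thus
$$E\ge\frac{W(0)}{m^3D}-e^{-\kappa m/4}\int W.$$
This is positive for large $m$, because $D\le\exp(10^{-6}m)$ and $10^{-6}<\kappa/4$. ∎

The case $r=r'=0$ will be used often.

**Observation 1.** *Let $c$ be $D$-spread. For every integer $\tau$ with $|\tau|\le2D$ there is $y\in Y$ with $c^Ty=\tau$, even if up to four coordinates of $y$ are prescribed. In particular $Y_0=-Y_0\ne\emptyset$.*

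The next lemma says that a linear form that is small on $Y_0$ is close to a multiple of $c$. It is an analogue for spread vectors of [13, Lemma 5].

**Lemma 2.** *Let $c$ be $D$-spread. For every $a\in\mathbb R^m$ there is $\lambda\in\mathbb R$ with*
$$\|a-\lambda c\|_1\le\frac7\delta\max_{y\in Y_0}a^Ty.$$

*Proof.* Let $\lambda$ minimize $\|a-\lambda c\|_1$ and put $r:=a-\lambda c$. The case $r=0$ is trivial, so by scaling assume $\|r\|_1=1$. Optimality of $\lambda$ gives $w\in[-1,1]^m$ with $c^Tw=0$ and $w_i=\operatorname{sign}(r_i)$ whenever $r_i\ne0$. Write $w_i=\xi_i|w_i|$ with $\xi_i\in\{\pm1\}$, and consider
$$\max\Big\{\sum_i|r_i|z_i\ \Big|\ z\in[0,1]^m,\ \sum_ic_i\xi_iz_i=0,\ \sum_iz_i\le\frac{\delta m}3\Big\}.$$
The point $z_i=\delta|w_i|/3$ is feasible and has value $\delta/3$. Let $B_1$ be the support of an optimal vertex, and set $\bar y_i:=\xi_i/2$ for $i\in B_1$. A vertex has at most two fractional coordinates, so
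$$|B_1|\le\delta m/3+2,\qquad|c_{B_1}^T\bar y_{B_1}|\le D,\qquad r_{B_1}^T\bar y_{B_1}\ge\delta/6.$$

The set $B_2:=\{i\notin B_1\mid|r_i|>2/(\delta m)\}$ has at most $\delta m/2$ elements. Choose a balanced $\bar y_{B_2}$ with $r_{B_2}^T\bar y_{B_2}\ge0$. Apply Lemma 1 with $B=B_1\cup B_2$, $\tau=0$, $r'=0$ and $\eta=2/(\delta^2m)$. We obtain $y\in Y_0$ with
$$a^Ty=r^Ty\ge\frac\delta6-\frac2{\delta^2m}\ge\frac\delta7.\qquad∎$$

We will need two families of spread vectors.

**Lemma 3.** *Let $p:=m-1$.*

1. *Let $D=2p$. Then $(2p-1,2p-3,\dots,1,c_m)$ is $D$-spread for every $c_m\in[D]$ that makes the sum of the entries even.*
2. *Let $D$ be even with $2000p\le D\le\exp(10^{-6}m)$. There are integers $D\ge c_1\ge\dots\ge c_p\ge p$ such that $(c_1,\dots,c_p,c_m)$ is $D$-spread for every $c_m\in[D]$ that makes the sum of the entries even.*

The proof is given in Appendix A.

## 3 Aggregation Cuts Near a Spread Hyperplane

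In this section $c$ is $D$-spread, and $\varphi:\mathbb R^m\to\mathbb R^n$ is an affine map with $\varphi(Y)\subseteq\{0,1\}^n$. We put
$$v:=\frac{(1,\dots,1)}{\|c\|_1},\qquad\eta:=\frac{14}{\delta^3m}.$$
Note that $c^T(tv)=t$. We first show that one round makes little progress along the ray spanned by $v$.

**Proposition 1.** *Let $Q\subseteq[0,1]^n$ be a closed convex set containing $\varphi(Y_0)$ and $\varphi(tv)$, where $0<t\le D$. If $t':=(1-4\eta)t-1$ is positive, then $\varphi(t'v)\in\mathcal A(Q)$.*

*Proof.* Take an inequality valid for $Q$ and substitute $x=\varphi(y)$. This gives an inequality $a^Ty\le a_0$ satisfied by $Y_0$ and by $tv$. Let $X:=\{y\in Y\mid a^Ty\le a_0\}$. The points of $\varphi(X)$ are binary and satisfy the original inequality, so it suffices to prove $t'v\in\operatorname{conv}(X)$.

Suppose instead that some inequality $a'^Ty\le a'_0$ holds on $X$ and is violated by $t'v$. Both $a_0$ and $a'_0$ are nonnegative, since $\emptyset\ne Y_0=-Y_0\subseteq X$. Increasing them slightly changes neither $X$ nor any of these properties. After scaling, we may thus assume $a_0=a'_0=1$.

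By Lemma 2 we can write $a=\lambda c+r$ and $a'=\lambda'c+r'$ with $\|r\|_1,\|r'\|_1\le7/\delta$. By (1), both $|r^T(tv)|$ and $|r'^T(t'v)|$ are at most $7/(\delta\kappa m)\le\eta$. Put $L:=t/(1+\eta)$ and $L':=t'/(1-\eta)$. From $a^T(tv)\le1<a'^T(t'v)$ we get
$$\lambda\le1/L,\qquad\lambda'\ge1/L'.\tag{2}$$
The number $q:=(1-\eta)/(1+\eta)$ lies in $[1-2\eta,1]$, so $t'\le q^2t-q$. Dividing by $q$ gives
$$L'(1+\eta)+1\le L(1-\eta).\tag{3}$$

Let $B:=\{i\mid\max\{|r_i|,|r'_i|\}>\delta\eta\}$. Then $|B|\le14/(\delta^2\eta)=\delta m$. Choose a balanced $\bar y\in\{\pm\frac12\}^B$, and put $\rho:=r_B^T\bar y$ and $\rho':=(r'_B)^T\bar y$. Replacing $\bar y$ by $-\bar y$ if necessary, we may assume
$$L\rho\le L'\rho'.\tag{4}$$
For each integer $\tau\in[0,2D]$, Lemma 1 provides $y^\tau\in Y$ with $c^Ty^\tau=\tau$ and
$$|a^Ty^\tau-\lambda\tau-\rho|\le\eta,\qquad|a'^Ty^\tau-\lambda'\tau-\rho'|\le\eta.\tag{5}$$
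Both $y^0$ and $-y^0$ lie in $Y_0$. Hence $|a^Ty^0|,|a'^Ty^0|\le1$, and so $|\rho|,|\rho'|\le1+\eta$.

Now take $\tau:=\lfloor L'(1+\eta-\rho')\rfloor+1\ge1$. By (3) and (4),
$$L'(1+\eta-\rho')<\tau\le L(1-\eta-\rho)\le2L\le2D.$$
Together with (2) and (5), this gives
$$a^Ty^\tau\le\tau/L+\rho+\eta\le1,\qquad a'^Ty^\tau\ge\tau/L'+\rho'-\eta>1.$$
So $y^\tau$ lies in $X$ and violates $a'^Ty\le1$, a contradiction. ∎

We apply Proposition 1 to the following pair of constraints, where $0<M\le D$:
$$c^Ty\le M(\tfrac12-y_m),\qquad c^Ty\le M(\tfrac12+y_m).\tag{6}$$
On $Y$, this pair is equivalent to $c^Ty\le0$.

**Theorem 1.** *Suppose that $P$ contains $\varphi(y)$ for every $y\in[-\frac12,\frac12]^m$ satisfying (6). Let $\alpha^Tx\le\beta$ be valid for $K$, and suppose that $\alpha^T\varphi(y)=\beta+c^Ty$ for all $y$. Then the aggregation rank of $\alpha^Tx\le\beta$ is at least $10^{-18}\,m\ln(1+M/m)$.*

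*Proof.* Put $t_0:=M/4$ and $t_{j+1}:=(1-4\eta)t_j-1$. By (1), the coordinates of $t_0v$ lie in $[0,\frac14]$, so $t_0v$ satisfies (6). So do all points of $Y_0$. By Proposition 1 and induction, $\varphi(t_jv)\in\mathcal A^j(P)$ as long as $t_j>0$, and this point violates $\alpha^Tx\le\beta$.

For large $m$,
$$1+4\eta t_j=(1-4\eta)^j(1+\eta M)\ge e^{-8\eta j}(1+M/m).$$
Hence $t_j>0$ for all $j<\ln(1+M/m)/(8\eta)$. Finally, $1/(8\eta)=\delta^3m/112\ge10^{-18}m$. ∎

## 4 Facet-defining MCIs of Large Rank

We first recall the definitions from [6]. A set $T\subseteq[n]$ is a *cover* if $\chi^T\notin K$. A set $S$ *dominates* $T$ if there is an injection $f:T\to S$ with $f(i)\le i$ for all $i\in T$. This is a partial order, and it implies $A\chi^S\ge A\chi^T$.

For a family of covers $\mathscr C=\{C_1,\dots,C_k\}$, let $C$ be its union and $C_0$ its intersection, and put $\bar C_h:=C\setminus C_h$. The family is a *multi-cover* if every subset of $C\setminus C_0$ is comparable with some $C_h\setminus C_0$.

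An *MCI* of $\mathscr C$ is an inequality $\alpha^Tx\le\beta$, where $\alpha$ is integral with support $C$ and $\beta=\max_h\alpha(C_h)-1$. The last index of $C\setminus C_0$ must have coefficient 1, and
$$\alpha_i\ge1+\max\{\alpha_\ell\mid\ell>i,\text{ and }i\in C_h,\ \ell\in\bar C_h\text{ for some }h\}\qquad(i\in C\setminus C_0),\tag{7}$$
$$\alpha_j\ge\min_h\max\Big\{\max_{\ell\in\bar C_h,\,\ell<j}\alpha_\ell,\ 1+\sum_{\ell\in\bar C_h,\,\ell>j}\alpha_\ell\Big\}\qquad(j\in C_0).\tag{8}$$
Empty maxima are zero. The MCI is *simple* if (7) and (8) hold with equality. Every MCI is valid for $K$ [6, Theorem 1].

We call $\alpha(T)$ the *weight* of $T$ or of $\chi^T$. Both constructions below use the following steps in the dominance order.

- For $T\ne\emptyset$, let $i:=\max T$. We obtain $T^-$ by deleting $i$ if $i=n$, and by replacing $i$ with $i+1$ otherwise.
- For $T\ne[n]$, let $i:=\max([n]\setminus T)$. We obtain $T^+$ by adding $i$ if $i=n$, and by replacing $i+1$ with $i$ otherwise.

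Then $T^+$ strictly dominates $T$, and $T$ strictly dominates $T^-$. Both facet proofs use the next observation. A point is *tight* if it lies in $K$ and has weight $\beta$.

**Observation 2.** *In the setting of Theorem 1, let $\beta>0$. Suppose that $u=0$ whenever an equation $u^Tx=u_0$ holds on all tight points and on all of $\varphi(\mathbb R^m)$. Then $\alpha^Tx\le\beta$ defines a facet of $\operatorname{conv}(K)$.*

*Proof.* Let $u^Tx=u_0$ hold on all tight points. The affine function $u^T\varphi(y)-u_0$ vanishes on $Y_0=-Y_0$, so it is linear. By Lemma 2 it equals $\lambda c^Ty$ for some $\lambda$. The hypothesis applies to $(u,u_0)-\lambda(\alpha,\beta)$ and gives $u=\lambda\alpha$. Thus the tight points affinely span a hyperplane, which does not contain the point $0\in K$. ∎

### 4.1 Simple MCIs

Choose $p\in\{\lceil n/4\rceil,\lceil n/4\rceil+1\}$ with $p\equiv n\pmod2$, and put
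$$\alpha_i:=n+1-i,\qquad M:=\alpha_{2p+1}=n-2p,\qquad\beta:=\tfrac12\alpha([2p+1]).$$
Let $K$ and $P$ be defined by
$$\sum_i(\alpha_i+M)x_i\le\beta+M(p+1),\qquad\sum_i\max\{\alpha_i-M,0\}\,x_i\le\beta-Mp.\tag{9}$$

**Theorem 2.** *The set $K$ defined by (9) is a TOMKS, and $\alpha^Tx\le\beta$ is a facet-defining S-MCI of aggregation rank $\Omega(n)$.*

*Proof.* Let $m:=p+1$, $D:=2p$ and $c:=(2p-1,\dots,3,1,M)$. We have $M\le D$, and $\|c\|_1=p^2+n-2p$ is even. So $c$ is $D$-spread by Lemma 3. Define $x=\varphi(y)$ by
$$x_i=\tfrac12+y_i,\quad x_{2p+1-i}=\tfrac12-y_i\quad(i\in[p]),\qquad x_{2p+1}=\tfrac12+y_m,$$
with all other coordinates zero. Then $\alpha^T\varphi(y)=\beta+c^Ty$, and substituting $\varphi$ in (9) gives exactly (6). Evaluating at a point of $Y_0$ shows that the right-hand sides in (9) are nonnegative integers. Both rows are nonnegative and nonincreasing, so $K$ is a TOMKS.

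If $x([n])\ge p+1$, the first row implies $\alpha^Tx\le\beta$. If $x([n])\le p$, the second row does. The inequality is therefore valid, and its rank is $\Omega(n)$ by Theorem 1.

Next we show that it is an S-MCI. Let $\mathscr C$ consist of all sets of weight $\beta+1$. They are covers by validity. The steps $T\mapsto T^\pm$ change the weight by exactly $\pm1$; the weight is the usual rank function of this poset [15]. Hence every set is comparable with a member of $\mathscr C$.

For each $i$, some member of $\mathscr C$ contains $i$ and omits $i+1$. For $i\le2p$, Observation 1 gives $x=\varphi(y)$ with $c^Ty=1$, $x_i=1$ and $x_{i+1}=0$. For $i\ge2p+1$, take $y$ with $y_m=\frac12$ and $c^Ty=1+M-\alpha_i$, and replace item $2p+1$ by item $i$ in $\varphi(y)$. Observation 1 also gives a member that omits item 1.

Thus $C=[n]$ and $C_0=\emptyset$, and $\mathscr C$ is a multi-cover. Its simple coefficients satisfy $\alpha_n=1$ and $\alpha_i=\alpha_{i+1}+1$, so its S-MCI is $\alpha^Tx\le\beta$.

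Finally, let $u$ be as in Observation 2. Varying $y_m$ gives $u_{2p+1}=0$.

For $i\le2p$, take the point $x=\varphi(y)$ above and replace item $i$ by item $i+1$. The result has weight $\beta$ and consists of $p$ or $p+1$ items of $[2p+1]$, so it is tight. Hence $u_i=u_{i+1}$.

For $i>2p+1$, take $y$ with $y_m=\frac12$ and $c^Ty=M-\alpha_i$, and replace item $2p+1$ by item $i$. The result has weight $\beta$, and its row values are $\beta+M(p+1)$ and $\beta-\alpha_i-Mp$. It is tight, so $u_i=u_{2p+1}$. Therefore $u=0$. ∎

### 4.2 General MCIs

A quadratic bound requires exponentially large coefficients. A single step in the dominance order can then jump over the weight $\beta+1$, so the sets of that weight need not form a multi-cover. We overcome this with a long run of consecutive coefficients, followed by two items that have equal columns but very different coefficients.

Let $p:=\lfloor(n-3)/4\rfloor$ and $m:=p+1$. Let $D$ be even with $2000p\le D\le\exp(10^{-6}m)$. Take $c$ from part 2 of Lemma 3, with $c_m\in\{D-1,D\}$, and put $M:=c_m-2$. Define
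$$\alpha_n:=1,\qquad\alpha_i:=M+n-i\quad(p<i<n),\qquad\alpha_i:=\alpha_{p+i}+c_i\quad(i\le p).$$
Since $c_1\ge\dots\ge c_p\ge p$, the sequence $\alpha$ is strictly decreasing. Moreover $\alpha_{n-2}=c_m$ and $\alpha_1\le3D$.

Let $I:=\{2p+1,\dots,n-3\}$, and let $H$ be the set of odd elements of $I$. Both $H$ and $I\setminus H$ have at least $p$ elements. Define $x=\varphi(y)$ by
$$x_i=\tfrac12+y_i,\quad x_{p+i}=\tfrac12-y_i\quad(i\in[p]),\qquad x_{n-2}=\tfrac12+y_m,$$
with $x_i=1$ on $H\cup\{n-1\}$ and $x_i=0$ on $(I\setminus H)\cup\{n\}$. Put
$$\beta:=\alpha^T\varphi(0)=\tfrac12\alpha([2p])+\alpha(H)+\tfrac12\alpha_{n-2}+\alpha_{n-1},\qquad\nu:=p+|H|+1.$$
The numbers $\alpha([p])$ and $\alpha([2p]\setminus[p])$ differ from $\frac12\alpha([2p])$ by $\frac12c([p])\le pM$. Both $\alpha(H)$ and $\alpha(I\setminus H)$ are at least $pM$. Consequently
$$\alpha([p])\le\beta<\alpha([n]\setminus[p]).\tag{10}$$
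Let $K$ and $P$ be defined by
$$\begin{aligned}\alpha^Tx+M\big(x([n-2])+x_n-\nu\big)&\le\beta,\\ \alpha^Tx-M\big(x([n-2])+x_{n-1}-\nu\big)&\le\beta.\end{aligned}\tag{11}$$

**Theorem 3.** *The set $K$ defined by (11) is a TOMKS, and $\alpha^Tx\le\beta$ is a facet-defining MCI with coefficients at most $3D$ and aggregation rank $\Omega(n\log(D/n))$.*

*Proof.* The columns of (11) are $(\alpha_i+M,\alpha_i-M)$ for $i\le n-2$, followed by two copies of $(M+1,1)$. They are nonnegative and nonincreasing. We have $\alpha^T\varphi(y)=\beta+c^Ty$, and substituting $\varphi$ in (11) gives (6). Evaluating at a point of $Y_0$ shows that the right-hand sides $\beta\pm M\nu$ are nonnegative integers. So $K$ is a TOMKS.

If $x([n-2])+x_n\ge\nu$, the first row implies $\alpha^Tx\le\beta$. If $x([n-2])+x_n\le\nu-1$, then $x([n-2])+x_{n-1}\le\nu$ and the second row implies it. Hence the inequality is valid, and Theorem 1 gives the rank bound.

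Let $\mathscr C$ be the family of all covers of weight at most $\beta+1$. By validity, it contains every set of weight $\beta+1$.

**Claim 1.** *Every subset of $[n]$ is comparable with a member of $\mathscr C$.*

*Proof of claim.* Let $T$ be a dominance-minimal cover, and suppose that $\alpha(T)\ge\beta+2$. By (10), $\max T>p$. If $\max T=n-1$, then $T^-$ is a cover because the last two columns are equal. Otherwise $\alpha(T^-)=\alpha(T)-1>\beta$, and $T^-$ is again a cover. This contradicts minimality. Hence every cover dominates a member of $\mathscr C$.

Now let $T$ be a dominance-maximal non-cover. Then $\alpha(T)\le\beta$, so by (10) the largest index $i$ outside $T$ exists and exceeds $p$. By maximality, $T^+$ is a cover. This excludes $i=n-1$, since the last two columns are equal. Therefore $\alpha(T^+)=\alpha(T)+1\le\beta+1$, and $T^+\in\mathscr C$. Hence every non-cover is dominated by a member of $\mathscr C$. ⋄

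The rest of the proof uses two modifications of a point $x=\varphi(y)$ with $y\in Y$.

- (a) Fix $i$ with $p<i\le n-2$. Prescribe at most two coordinates of $y$ so that $x_i$ and $x_{i+1}$ take fixed, different values, and exchange these values. This is possible because $H$ alternates within $I$. For $i=n-2$ it requires $y_m=-\frac12$.
- (b) Prescribe $y_m=-\frac12$, and set $x_n:=1$.

Each modification changes the weight by $\pm1$, with a sign that is known in advance. By Observation 1, we can choose $y$ so that the modified point has weight $\beta$, and also so that it has weight $\beta+1$.

**Claim 2.** *The inequality $\alpha^Tx\le\beta$ is an MCI of $\mathscr C$.*

*Proof of claim.* On the points $\varphi(y)$ with $y\in Y$ and $c^Ty=1$, each coordinate in $[2p]\cup\{n-2\}$ takes both values. Every other coordinate is constant on these points, and takes the opposite value on a modified point of weight $\beta+1$. Thus $C=[n]$ and $C_0=\emptyset$, and $\mathscr C$ is a multi-cover by Claim 1. Its largest weight is $\beta+1$. Finally, $\alpha_n=1$, and (7) holds because $\alpha$ is strictly decreasing. ⋄

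It remains to prove the facet property. At a modified point, the triple $(x([n-2]),x_{n-1},x_n)$ is one of
$$(\nu-1,1,0),\qquad(\nu,1,0),\qquad(\nu,0,0),\qquad(\nu-1,1,1).$$
In each case both left-hand sides in (11) are at most $\alpha^Tx$. So all modified points of weight $\beta$ are tight.

Let $u$ be as in Observation 2. Varying $y$ gives $u_{n-2}=0$ and $u_i=u_{p+i}$ for $i\le p$. Modification (a) gives $u_i=u_{i+1}$ for $p<i\le n-2$, and (b) gives $u_n=0$. Hence $u=0$. ∎

The following small instance of (11) illustrates the combinatorial part of the construction.

*Example 1.* Take $\alpha=(12,8,7,6,5,4,1)$, $\beta=15$, $M=3$ and $\nu=2$. The rows are
$$\begin{aligned}15x_1+11x_2+10x_3+9x_4+8x_5+4x_6+4x_7&\le21,\\9x_1+5x_2+4x_3+3x_4+2x_5+x_6+x_7&\le9.\end{aligned}$$
Condition (10) holds with $p=1$, so the proof of Claim 1 applies. For instance, the cover $\{2,3,6\}$ of weight 19 dominates the cover $\{2,3,7\}$ of weight 16. The sets $\{1,6\}$, $\{3,5,6\}$ and $\{4,5,6,7\}$ also have weight 16. Hence $C=[7]$ and $C_0=\emptyset$, and $\alpha^Tx\le15$ is an MCI.

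The midpoint of $\chi^{\{1,6\}}$ and $\chi^{\{3,5,6\}}$ lies in $P$. Every aggregated row is therefore satisfied by one of these two points, so the MCI is valid for no aggregated knapsack set. ⋄

## 5 Matching Upper Bounds

We now show that Theorems 2 and 3 are optimal up to constant factors, for any number of rows. The total order enters through the following rounding lemma, whose proof uses systematic sampling [10].

**Lemma 4.** *Let $K$ be a TOMKS, $w\in\mathbb R^n_+$ and $J\subseteq[n]$. If $x\in P$ and $x_j=1$ for all $j\in J$, then*
$$w^Tx\le\max_{z\in K}w^Tz+\max_{i\notin J}w_i.$$

*Proof.* Put $s_0:=0$ and $s_i:=x([i]\setminus J)$. Let $U$ be uniform on $[0,1)$, and let
$$T:=\{i\mid\lfloor s_i+U\rfloor>\lfloor s_{i-1}+U\rfloor\}.$$
Then $T$ avoids $J$ and contains each $i\notin J$ with probability $x_i$. Fix an outcome with $w(T\cup J)\ge w^Tx$.

We have $|T\cap[i]|=\lfloor s_i+U\rfloor\le s_i+1$. Deleting the least element of $T$, if there is one, gives a set $S$ with $|S\cap[i]|\le s_i$ for all $i$. With $A_{\cdot,n+1}:=0$, summation by parts yields
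$$A\chi^S=\sum_i(A_{\cdot i}-A_{\cdot,i+1})\,|S\cap[i]|\le\sum_i(A_{\cdot i}-A_{\cdot,i+1})\,s_i=Ax-A\chi^J.$$
So $\chi^{S\cup J}\in K$, and $w(S\cup J)\ge w^Tx-\max_{i\notin J}w_i$. ∎

The next lemma, and the bit scaling in Theorem 5, adapt arguments of Eisenbrand and Schulz [7]. We use two standard facts [14, Chapter 23]: the CG closure of a rational polytope $Q$ is a rational polytope, and $F^{(1)}=Q^{(1)}\cap F$ for every face $F$ of $Q$.

**Lemma 5.** *Let $Q\subseteq[0,1]^n$ be a rational polytope, $w\in\mathbb Z^n$, $w_0\in\mathbb Z$ and $g\in\mathbb Z_+$. Suppose that $w^Tx\le w_0$ on $Q\cap\mathbb Z^n$ and $w^Tx\le w_0+g$ on $Q$. Then $w^Tx\le w_0$ on $Q^{(2n+2g)}$.*

*Proof.* We show by induction on $d+s$ that $w^Tx\le w_0+g-s$ holds on $Q^{(2d+2s)}\cap F$, for every $d$-dimensional face $F$ of the cube and every $s\in\{0,\dots,g\}$. The cases $d=0$ and $s=0$ are the hypotheses.

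Otherwise let $R:=Q^{(2d+2s-2)}\cap F$ and $\gamma:=w_0+g-s+1$. By induction, $w^Tx\le\gamma$ holds on $R$, and the face $E:=\{x\in R\mid w^Tx=\gamma\}$ meets no facet of $F$. A coordinate that is not fixed on $F$ therefore satisfies $0<x_i<1$ on $E$, which gives $E^{(1)}=\emptyset$. Thus $w^Tx<\gamma$ on $R^{(1)}$, and so $w^Tx\le\gamma-1$ on $R^{(2)}=Q^{(2d+2s)}\cap F$. ∎

We can now state and prove the two main results.

**Theorem 4.** *Every S-MCI of a TOMKS with $n$ variables has aggregation rank at most $4n+1$. The order $n$ is attained by a facet-defining S-MCI of a TOMKS with two constraints.*

*Proof.* The second statement is Theorem 2. Let $\alpha^Tx\le\beta$ be an S-MCI. Equality in (7) gives $\alpha_i\le n$ for $i\notin C_0$. The coefficients on $C_0$ may be larger, and we handle them with the exchange used in the validity proof of [6].

We claim that every set $T$ with $\alpha(T)>\beta$ dominates a set $T^*\supseteq C_0$ with $\alpha(T^*)\ge\alpha(T)$. We may assume $T\subseteq C$. Let $j\in C_0\setminus T$, and let $h$ attain the minimum in (8). If $T$ contained no $\ell\in\bar C_h$ with $\ell<j$, then (8) would give $\alpha(C\setminus T)>\alpha(\bar C_h)$. This would mean $\alpha(T)<\alpha(C_h)\le\beta+1$, which is false. So such an $\ell$ exists, and $\alpha_j\ge\alpha_\ell$ by (8). Replacing $\ell$ by $j$ and repeating proves the claim.

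Let $V$ be the set of binary points of weight at least $\beta+n+1$. Suppose that a convex combination $\sum_T\mu_T\chi^T$ of points of $V$ lies in $P$. Then $\sum_T\mu_T\chi^{T^*}$ also lies in $P$. It equals 1 on $C_0$ and has weight at least $\beta+n+1$, contradicting Lemma 4 with $J=C_0$.

Hence $P\cap\operatorname{conv}(V)=\emptyset$, and a single inequality valid for $P$ is violated by all of $V$. It follows that
$$\mathcal A(P)\subseteq Q:=\{x\in P\mid\alpha^Tx\le\beta+n\}.$$
By Lemma 5, $\alpha^Tx\le\beta$ holds on $Q^{(4n)}\supseteq\mathcal A^{4n+1}(P)$. ∎

**Theorem 5.** *Let $\Delta\ge n$. Over all TOMKSs with $n$ variables, the largest aggregation rank of an MCI with $\|\alpha\|_\infty\le\Delta$ is*
$$\Theta\big(n\min\{n,\log(2\Delta/n)\}\big),$$
*with absolute implied constants. The same holds for the CG rank. The lower bound is attained by a facet-defining MCI of a TOMKS with two constraints.*

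*Proof.* The aggregation rank is at most the CG rank, so we bound the former from below and the latter from above.

For $\Delta<2000n$, the lower bound is Theorem 2. Otherwise apply Theorem 3 with the largest even $D\le\min\{\Delta/3,\exp(10^{-6}m)\}$. This $D$ is at least $2000p$, and $\log(D/n)=\Omega(\min\{n,\log(2\Delta/n)\})$.

For the upper bound, let $\ell:=\lceil\log_2(\Delta/n)\rceil$. For $0\le j\le\ell$, put $w^j:=\lfloor\alpha/2^j\rfloor$ and $z_j:=\max_{x\in K}(w^j)^Tx$. Since $\|w^\ell\|_\infty\le n$, Lemmas 4 and 5 show that $(w^\ell)^Tx\le z_\ell$ holds after $4n$ CG rounds.

The vector $w^{j-1}-2w^j$ is binary. So once $(w^j)^Tx\le z_j$ holds, we have
$$(w^{j-1})^Tx\le2z_j+n\le z_{j-1}+n.$$
By Lemma 5, another $4n$ rounds give $(w^{j-1})^Tx\le z_{j-1}$. The CG rank of the MCI is therefore at most $4n(\ell+1)$. This proves the theorem for $\Delta\le2^n$.

For larger $\Delta$ we use the theorem of Del Pia [5] that every polytope in $[0,1]^n$ has CG rank $O(n^2)$. ∎

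**Corollary 1.** *The largest number of rounds of $\mathcal A$ needed to reach the integer hull of a polytope in $[0,1]^n$ is $\Theta(n^2)$. The lower bound holds for the relaxation of a TOMKS with two constraints and $O(n)$-bit data, even if all its S-MCIs are added at the start.*

*Proof.* The upper bound follows from [5], and the lower bound from Theorem 3 with $D$ as large as allowed. By Theorem 4, $\mathcal A^{4n+1}(P)$ satisfies all S-MCIs. Adding them therefore saves at most $4n+1$ rounds. ∎

## 6 Conclusion

We determined, up to constant factors, the worst-case aggregation rank of simple and of general multi-cover inequalities. The two differ by a factor of order $n$, so the freedom in choosing the coefficients of an MCI matters a great deal. The validity proofs in Section 4 each use a single split disjunction. Hence a split cut for a packing problem with two constraints can have quadratic aggregation rank, which strengthens the observation in [1] that such a cut need not be an aggregation cut.

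Our lower bounds are asymptotic, with very small constants, and they use multi-covers with many members. It would be interesting to bound the rank in terms of the number of covers, since the separation experiments in [6] use only two.

## Appendix A: Proof of Lemma 3

We first show that for every positive integer $N$,
$$S(\theta):=\frac1N\sum_{i=1}^N\sin^2\big(\pi\theta(2i-1)\big)\ge\frac1{256}\qquad\text{for all }\theta\in\Big[\frac1{32N},\frac12\Big].\tag{12}$$
If $\theta\le1/(4N)$, we use $\sin(\pi x)\ge2x$ on $[0,\frac12]$ and obtain
$$S(\theta)\ge4\theta^2\,\frac{4N^2-1}3\ge4\theta^2N^2\ge\frac1{256}.$$
For the other values we use $S(\frac12)=1$ and the identity
$$S(\theta)=\frac12-\frac{\sin(4\pi N\theta)}{4N\sin(2\pi\theta)}\qquad(0<\theta<\tfrac12).$$
If $\frac1{4N}\le\theta\le\frac12-\frac1{4N}$, then $\sin(2\pi\theta)\ge1/N$, so $S(\theta)\ge\frac14$. If $\frac12-\frac1{4N}\le\theta<\frac12$, then $\sin(4\pi N\theta)\le0$, so $S(\theta)\ge\frac12$. This proves (12).

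Part 1 follows by taking $N=p$, since $p/256\ge\kappa m$.

For part 2, let $N:=D/2\ge1000p$. Choose $c_1,\dots,c_p$ independently and uniformly among the odd integers in $[p,D]$, and put
$$Z(\theta):=\frac1p\sum_{i=1}^p\sin^2(\pi\theta c_i).$$
At most $p$ terms of (12) have been excluded. So for each $\theta\in[1/(16D),1/2]$,
$$\mathbb E\,Z(\theta)\ge\frac1{256}-\frac pN>0.0029.$$
By Hoeffding's inequality, $Z(\theta)<0.0019$ has probability at most $\exp(-2\cdot10^{-6}p)$.

Take a grid of at most $10^4D$ points in this interval, such that every point of the interval is within $10^{-4}/D$ of the grid. For large $m$ we have $10^4D\exp(-2\cdot10^{-6}p)<1$. Hence some outcome satisfies $Z\ge0.0019$ on the whole grid. Since $Z$ is $\pi D$-Lipschitz, this outcome satisfies $Z\ge0.0015$ on the whole interval. As $0.0015\,p\ge\kappa m$, sorting $c_1,\dots,c_p$ completes the proof. ∎
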